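# SECOND-ORDER EXPANSIONS OF CONVEX FUNCTIONS FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** At an interior point of its domain, a convex function on $\mathbb R^n$ has a quadratic expansion in the sense of Alexandrov exactly when its subgradient mapping has a linear expansion in the sense of Mignot. The matrix of the linear expansion is symmetric and positive semidefinite, and it serves in both. This paper derives that theorem from the subgradient inequality between two nearby points, with no integral, mean value theorem, compactness or measure theory. Combined with standard first-order facts, the argument also gives Rockafellar's corresponding theorem on semi-derivatives at points of differentiability.

**Keywords:** Convex functions, subgradients, second-order expansions, semi-derivatives

**AMS Subject Classification:** 26B25, 49J52

## 1. Introduction

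Throughout, $f:\mathbb R^n\to\overline{\mathbb R}$ is a closed, proper, convex function. A vector $z$ belongs to the subgradient set $\partial f(x)$ when
$$\langle z,h\rangle\le f(x+h)-f(x)\quad\text{for all }h,\tag{1.1}$$
with $f(x)$ finite. Such a vector exists at every $x\in\operatorname{int}\operatorname{dom}f$ [1; Theorem 23.4]. This is all the convex analysis that our main proof needs.

A second derivative of $f$ can be sought in a quadratic expansion of $f$, as by Alexandrov [2], or in a linear expansion of $\partial f$, as by Mignot [3]. Rockafellar [4; Theorem 2.8] showed that the two expansions hold at the same interior points and with the same matrix, which must be symmetric. His proof passes from $f$ to $\partial f$ by a convergence theorem for subgradients. It returns by integrating along segments selected through the theorems of Rademacher and Fubini. Versions of the equivalence are also found in Borwein and Noll [5], Bianchi, Colesanti and Pucci [6], and Villani [7; Theorem 14.25].

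The shortest proof we can assemble from the literature has two unrelated halves. From $f$ to $\partial f$, one applies (1.1) to a short step $h$, as Azagra, Cappello and Hajłasz do in [8; Section 5]. From $\partial f$ to $f$, one calls on a theorem that recovers function values from slopes. This can be the integral formula for convex functions of one variable [1; Corollary 24.2.1] or a mean value theorem for subgradients; the mean value argument for $\mathcal C^1$ functions is written out in [9; Lemma 10.3].

Our observation is that the second half needs no tool of its own. The inequality used in the first half, applied between $w$ and $(1-t)w$, already forces the remainder in the quadratic expansion to be $o(|w|^2)$. The whole theorem thus rests on one inequality.

The simplification we claim lies in that second half. The first half is the argument of [8], with a fixed ratio $|h|/|w|$ in place of one built from the square root of a modulus for the remainder. Symmetry is obtained, as in [4], by performing the two implications in succession. The device of absorbing a finite upper limit into the left side of an inequality is familiar in analysis, although we have not seen it used for this theorem.

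Section 2 contains the complete proof. Section 3 applies it to semi-derivatives.

## 2. Quadratic expansions based on two-point comparisons

Fix $x\in\operatorname{int}\operatorname{dom}f$, a vector $v$, and an $n\times n$ matrix $A$, not assumed symmetric. Let $S=\frac12(A+A^*)$, and let $\mathbb B$ be the closed Euclidean unit ball. The expansions of Alexandrov and Mignot are, respectively,
$$f(x+w)=f(x)+\langle v,w\rangle+\tfrac12\langle Aw,w\rangle+o(|w|^2),\tag{2.1}$$
$$\partial f(x+w)\subset v+Aw+o(|w|)\mathbb B.\tag{2.2}$$
As usual the error terms vanish at $w=0$, so (2.2) includes the statement $\partial f(x)=\{v\}$. By [2] and [3], each expansion holds for some $v$ and $A$ at almost every such $x$, but neither result will be used.

Replacing $f$ by $w\mapsto f(x+w)-f(x)-\langle v,w\rangle$, we may suppose in all proofs that $x=0$, $v=0$ and $f(0)=0$. With this normalization, put
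$$r(w)=f(w)-\tfrac12\langle Aw,w\rangle,\qquad c=\tfrac12\|A\|,$$
where $\|A\|$ is the operator norm. Then (2.1) says that $r(w)=o(|w|^2)$.

**Proposition 2.1.** *For all $w,h\in\mathbb R^n$ and $z\in\partial f(w)$,*
$$\langle z-Sw,h\rangle\le r(w+h)-r(w)+c|h|^2.\tag{2.3}$$

**Proof.** By (1.1),
$$\langle z,h\rangle\le f(w+h)-f(w)=r(w+h)-r(w)+\langle Sw,h\rangle+\tfrac12\langle Ah,h\rangle.\qquad\square$$

We will use steps of length $t|w|$. The last term in (2.3) is then of order $t^2$, while the quantity to be estimated enters with a factor of order $t$. In both directions the outcome is a bound $ct$, with $t$ as small as we please.

**Theorem 2.2** [4; Theorem 2.8]**.** *Let $x\in\operatorname{int}\operatorname{dom}f$.*

(a) *If (2.1) holds, then (2.2) holds with $S$ in place of $A$.*

(b) *If (2.2) holds, then (2.1) holds, and $A$ is symmetric and positive semidefinite.*

*Thus the two expansions exist at the same points, and the matrix in (2.2) is the symmetric matrix in (2.1).*

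**Proof.** Assume (2.1). For $z\in\partial f(0)$, (2.3) gives $\langle z,h\rangle\le O(|h|^2)$ as $h\to0$, so $z=0$. Now fix $t\in(0,1]$. For $w\ne0$ and $z\in\partial f(w)$, take the supremum in (2.3) over $|h|=t|w|$ and divide by $t|w|^2$:
$$\frac{|z-Sw|}{|w|}\le ct+\frac{2}{t|w|^2}\sup_{|y|\le2|w|}|r(y)|.$$
The right side does not involve $z$ and tends to $ct$ as $w\to0$. Since $t$ is arbitrary, (a) follows.

Assume (2.2), and let $L=\limsup_{w\to0}|r(w)|/|w|^2$. Fix $t\in(0,1]$. For small $w$, put $w'=(1-t)w$ and choose $z\in\partial f(w)$ and $z'\in\partial f(w')$. Applying (2.3) to the step from $w'$ to $w$, and to the step back, we get
$$t\langle z'-Sw',w\rangle-ct^2|w|^2\;\le\;r(w)-r(w')\;\le\;t\langle z-Sw,w\rangle+ct^2|w|^2.\tag{2.4}$$
Here $S$ can be replaced by $A$, because $\langle Sw,w\rangle=\langle Aw,w\rangle$ and $w'$ is a multiple of $w$. Both inner products are then $o(|w|^2)$ by (2.2), and so
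$$|r(w)|\le|r((1-t)w)|+ct^2|w|^2+o(|w|^2).$$
The case $t=1$ shows that $L\le c<\infty$. For $t<1$, dividing by $|w|^2$ and letting $w\to0$ gives
$$L\le(1-t)^2L+ct^2,\qquad\text{hence}\qquad L\le\frac{ct}{2-t}\le ct.$$
Therefore $L=0$, which is (2.1).

By (a), the inclusion (2.2) now holds for $S$ as well as for $A$. Since $\partial f(w)\neq\emptyset$ for small $w$, this gives $(A-S)w=o(|w|)$, so $A=S$. Finally, $0\in\partial f(0)$ means that $f\ge0$, whence $\frac12\langle Aw,w\rangle=\lim_{\tau\searrow0}f(\tau w)/\tau^2\ge0$. $\square$

The dimension played no part. The proof applies unchanged on a real normed space $X$ if $f$ is finite and continuous near $x$ and $A:X\to X^*$ is bounded and linear, with $S$ defined by $\langle Sw,h\rangle=\frac12\langle Aw,h\rangle+\frac12\langle Ah,w\rangle$.

Moreover, (2.4) involves only one subgradient at each point, and only its radial component. This yields a criterion that looks weaker than (2.2).

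**Corollary 2.3.** *Let $x\in\operatorname{int}\operatorname{dom}f$ and $v\in\partial f(x)$. Suppose that for all small $w\ne0$ one can choose $z(w)\in\partial f(x+w)$ so that*
$$\langle z(w)-v,w\rangle=\langle Aw,w\rangle+o(|w|^2).$$
*Then (2.1) holds, and (2.2) holds with $S$ in place of $A$.*

**Proof.** After normalizing, set $z(0)=0$ and use $z=z(w)$, $z'=z(w')$ in (2.4). The inner product on the right is $o(|w|^2)$ by hypothesis. The one on the left is zero if $t=1$, and equals $(1-t)^{-1}\langle z'-Sw',w'\rangle=o(|w|^2)$ if $t<1$. Hence $L=0$ as before, and Theorem 2.2(a) applies. $\square$

## 3. Semi-derivatives based on expansions along rays

Rockafellar also established a counterpart of Theorem 2.2 in which the second-order term need not be quadratic. Let $f$ be differentiable at $x$ with $v=\nabla f(x)$, and consider for $\tau>0$ the convex functions
$$\varphi_\tau(w)=\frac{f(x+\tau w)-f(x)-\tau\langle v,w\rangle}{\tau^2},\qquad\text{for which}\quad\partial\varphi_\tau(w)=\frac{\partial f(x+\tau w)-v}{\tau}.$$
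On any given ball, $\varphi_\tau$ is finite and has subgradients once $\tau$ is small.

In the terminology of [4], $f$ is *twice semi-differentiable* at $x$ if, as $\tau\searrow0$, the functions $\varphi_\tau$ converge uniformly on bounded sets to a finite continuous function $\varphi=\frac12d^2f(x)$. The *graphical derivative* $D[\partial f](x)(w)$ consists of all limits of sequences $z_i\in\partial\varphi_{\tau_i}(w_i)$ with $w_i\to w$ and $\tau_i\searrow0$. The mapping $\partial f$ is *almost semi-differentiable* at $x$ if, for almost every $w$, the sets $\partial\varphi_\tau(w')$ have a nonempty limit as $w'\to w$ and $\tau\searrow0$. This means that $D[\partial f](x)(w)$ is nonempty and that the distance from each of its points to $\partial\varphi_\tau(w')$ tends to $0$.

Two textbook facts are needed here. A finite convex function has exactly one subgradient at almost every point [1; Theorems 25.1 and 25.5]. Finite convex functions on an open convex set that converge to finite limits on a dense subset converge, uniformly on compact subsets, to a finite convex function [1; Theorem 10.8].

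**Theorem 3.1** [4; Theorem 3.5]**.** *Let $f$ be differentiable at $x$. Then $f$ is twice semi-differentiable at $x$ exactly when $\partial f$ is almost semi-differentiable there, and in that case*
$$D[\partial f](x)=\partial[\tfrac12d^2f(x)].\tag{3.1}$$

**Proof.** Normalize as in Section 2, so that $f\ge0=f(0)$. Suppose $\partial f$ is almost semi-differentiable. For almost every $w$ there are then vectors $z_\tau\in\partial\varphi_\tau(w)$ converging to some $z$ as $\tau\searrow0$. Since $\tau\mapsto f(\tau w)$ is convex and nondecreasing on $[0,\infty)$, the even function $g(s)=f(|s|w)$ is convex on $\mathbb R$. It has the subgradient $0$ at $s=0$ and the subgradient $s\langle z_{|s|},w\rangle$ at small $s\ne0$. Corollary 2.3, applied to $g$ with $n=1$ and $A=\langle z,w\rangle$, gives
$$\varphi_\tau(w)=g(\tau)/\tau^2\to\tfrac12\langle z,w\rangle.$$
The functions $\varphi_\tau$ thus converge to finite limits on a dense set, so $f$ is twice semi-differentiable.

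Conversely, suppose $\varphi_\tau\to\varphi$ uniformly on bounded sets, with $\varphi$ finite and necessarily convex. If $w_i\to w$, $\tau_i\searrow0$ and $z_i\in\partial\varphi_{\tau_i}(w_i)$, then
$$\langle z_i,h\rangle\le\varphi_{\tau_i}(w_i+h)-\varphi_{\tau_i}(w_i)\to\varphi(w+h)-\varphi(w),$$
uniformly for $h$ in bounded sets. Hence the sequence $z_i$ is bounded and its cluster points lie in $\partial\varphi(w)$. This proves $D[\partial f](x)(w)\subset\partial\varphi(w)$. It also shows that the sets $\partial\varphi_\tau(w')$, which are eventually nonempty, converge to $\partial\varphi(w)$ whenever the latter is a singleton. That is so for almost every $w$, and therefore $\partial f$ is almost semi-differentiable.

For the remaining inclusion in (3.1), take $z\in\partial\varphi(w)$. For small $\tau$, let $w_\tau$ minimize
$$y\mapsto\varphi_\tau(y)-\langle z,y\rangle+\tfrac12|y-w|^2$$
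over $w+\mathbb B$. Comparing with $y=w$ and using (1.1) for $\varphi$, we find that
$$\tfrac12|w_\tau-w|^2\le2\sup_{w+\mathbb B}|\varphi_\tau-\varphi|\to0.$$
Eventually $w_\tau$ is interior to the ball, and the optimality condition reads $z+w-w_\tau\in\partial\varphi_\tau(w_\tau)$. Letting $\tau\searrow0$ gives $z\in D[\partial f](x)(w)$. $\square$

The proof of this theorem in [4] goes through the inclusion
$$\partial f(x+w)\subset v+D[\partial f](x)(w)+o(|w|)\mathbb B,\tag{3.2}$$
stated there in Proposition 3.3. We have avoided (3.2) because it can fail when $d^2f(x)$ is not differentiable.

For an example on $\mathbb R^2$, let $f(w)=|w|^2+|w_1w_2-w_1^3|$ when $|w_1|\le\frac14$, and $f(w)=\infty$ otherwise. On that strip $f$ is the maximum of two polynomials with positive semidefinite Hessians, so it is convex. It is twice semi-differentiable at $0$, with $\varphi(w)=|w|^2+|w_1w_2|$. At $w=(s,\frac12s^2)$ with small $s>0$, both $f$ and $\varphi$ are differentiable, and their partial derivatives in $w_2$ are $s^2-s$ and $s^2+s$. The difference is not $o(|w|)$, so by (3.1) the inclusion (3.2) fails. This does not affect the quadratic case treated in [4; Section 2], and the proof above shows that the statement of [4; Theorem 3.5] stands.
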